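\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\hn}[1]{\lVert #1\rVert_{\cH}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vc}{VC}

\title{A Short Proof of the Sample Complexity Bounds for\\ Robust Learning of Gaussian Mixtures via Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

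\begin{abstract}
Ashtiani, Ben-David, Harvey, Liaw, Mehrabian, and Plan proved that learning a mixture of $k$ Gaussians in $\R^d$ to total variation error $\eps$ has sample complexity $\widetilde\Theta(kd^2/\eps^2)$, even when the target is only close to such a mixture. We give short proofs of both halves of this theorem.

For the upper bound, we compare two mixtures at a point after rounding each component relative to the largest one. The rounded comparison is decided by linear inequalities in the natural parameters, so the classical minimum distance estimate applies. It is a proper $3$-agnostic learner using $O((kd^2\log(2k/\eps)+\log(1/\delta))/\eps^2)$ samples, where $\delta$ is the failure probability. For axis-aligned Gaussians, $d^2$ becomes $d$. The lower bound, $\Omega(kd^2/\eps^2)$, follows from one application of Assouad's method.
\end{abstract}

\section{Introduction}

Fitting a mixture of Gaussians to data is among the oldest problems in statistics. A mixture of $k$ Gaussians in $\R^d$ has $\Theta(kd^2)$ parameters, so one expects about $kd^2/\eps^2$ samples to determine it up to error $\eps$. Ashtiani, Ben-David, Harvey, Liaw, Mehrabian, and Plan~\cite{ABHLMP} confirmed this up to logarithmic factors, with no assumption on the weights, means or covariances. For the upper bound they developed a theory of compression schemes for distributions.

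This paper gives a direct proof of their theorem. Apart from elementary facts about distances between distributions, the only result we quote is the Vapnik--Chervonenkis inequality, which their proof also uses.

\subsection{The distribution learning framework}

The \emph{total variation distance} between distributions $f$ and $g$ on $\R^d$ is $\TV(f,g)=\sup_B|f(B)-g(B)|$, where $B$ ranges over Borel sets. We use the same letter for a distribution and its density, when it has one; for densities, $\TV(f,g)=\frac12\|f-g\|_1$.

\begin{definition}[agnostic and realizable learning]
A \emph{$C$-agnostic learner} for a class $\cF$ receives $\eps,\delta\in(0,1)$ and i.i.d.\ samples from an arbitrary distribution $g$. With probability at least $1-\delta$, its output $\fhat$ must satisfy
\[
\TV(\fhat,g)\le C\inf_{f\in\cF}\TV(f,g)+\eps .
\]
In the \emph{realizable} setting this is required only for $g\in\cF$. The learner is \emph{proper} if $\fhat$ always lies in $\cF$.
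\end{definition}

Let $\cG_{d,k}$ be the class of mixtures $\sum_{i=1}^k w_i\,\cN(\mu_i,\Sigma_i)$ on $\R^d$, and let $\cA_{d,k}$ be the \emph{axis-aligned} subclass, in which every $\Sigma_i$ is diagonal. Singular covariance matrices are allowed in both classes.

\subsection{Rounded Yatracos families}

The distance between two densities $f$ and $f'$ is attained on the set $\{f>f'\}$. These sets, for $f,f'\in\cF$, form the \emph{Yatracos family} of $\cF$, and a bound on its VC dimension gives a learner for $\cF$~\cite{Yatracos,DL}. For single Gaussians, taking logarithms turns $f(x)>f'(x)$ into a linear inequality in the coefficients of two quadratic polynomials. For mixtures this fails, because each side is a sum of exponentials.

However, the ratio of any \emph{two components} can still be compared with a constant by a linear inequality. With $\mathrm{poly}(k/\eps)$ such comparisons we know all $2k$ components at $x$ to within $O(\eps/k)$ times the largest one. This reveals the sign of $f(x)-f'(x)$ unless $|f(x)-f'(x)|$ is $O(\eps)(f(x)+f'(x))$, and such points contribute only $O(\eps)$ to the distance. The number of comparisons enters the VC dimension only through its logarithm.

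\subsection{Main results}

The first theorem contains both upper bounds of \cite[Theorems 1.5 and 1.7]{ABHLMP}. It lowers the agnostic factor from $12$ to $3$ and has a single logarithmic factor in the leading term.

\begin{theorem}\label{thm:upper}
The class $\cG_{d,k}$ has a proper $3$-agnostic learner using
\[
O\!\left(\frac{kd^2\log(2k/\eps)+\log(1/\delta)}{\eps^2}\right)
\]
samples. The same holds for $\cA_{d,k}$ with $d$ in place of $d^2$. In particular, these bounds hold in the realizable setting.
\end{theorem}

The second theorem is the lower bound of \cite[Theorem 1.6]{ABHLMP}, without the factor $\log(1/\eps)$ lost there. As in that paper, $\eps$ is taken below an absolute constant.

\begin{theorem}\label{thm:lower}
Let $k,d\ge1$ and $0<\eps\le1/768$. Learning $\cG_{d,k}$ in the realizable setting with error $\eps$ and $\delta=1/3$ requires $\Omega(kd^2/\eps^2)$ samples, even for randomized improper learners. For $\cA_{d,k}$ it requires $\Omega(kd/\eps^2)$ samples.
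\end{theorem}

\paragraph{Our techniques.}
Theorem~\ref{thm:upper} follows from the rounding just described. For Theorem~\ref{thm:lower} we use Gaussians in which half of the coordinates are a noisy affine function of the other half. After conditioning on the latter, we need only compare Gaussians with identity covariance.

\paragraph{Computational efficiency.}
Our bounds concern the number of samples. We make no claim about running time.

\paragraph{Paper outline.}
Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:open} discusses what remains.

\subsection{Related work}

Before \cite{ABHLMP}, the known upper bounds were $\widetilde O(kd^2/\eps^4)$~\cite{ABM} and $O(k^4d^4/\eps^2)$, the latter from a general bound on the VC dimension of the Yatracos family \cite[Theorem 8.14]{AB}. The proof in \cite{ABHLMP} encodes a Gaussian by a few samples and bits. It shows that the convex hull of a corrupted Gaussian sample, suitably symmetrized, contains an ellipsoid, discretizes the resulting coefficients, and bounds the effect on the distribution. It then decomposes the target into approximately Gaussian components and selects among all decoded mixtures. None of these steps is needed here.

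Another route to the realizable upper bound is due to Lecestre~\cite{Lecestre}, who treats mixtures of VC-subgraph classes using the theory of $\rho$-estimators. His approximation term is in Hellinger distance, and converting it gives the square root of $\inf_f\TV(f,g)$ rather than a constant multiple. Compton and Li~\cite{CL} develop minimum distance estimates for Hellinger distance and apply them to univariate Gaussian mixtures.

Our estimator is that of Yatracos~\cite{Yatracos} and Devroye and Lugosi~\cite{DL}. The idea of running it on a simpler family that nearly attains all pairwise distances is also known: see Chan, Diakonikolas, Servedio, and Sun~\cite{CDSS} in one dimension and, closest to our argument, Diakonikolas, Kane, and Stewart~\cite{DKS} for log-concave densities. Bounding VC dimension by counting regions of the parameter space is a standard method~\cite{GJ,AB}. Our contribution is the choice of the family, obtained by rounding ratios of components.

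The lower bound in \cite{ABHLMP} uses random subspaces, a two-sided estimate for the distance between Gaussians with different covariances, an error-correcting code, and Fano's inequality. Devroye, Mehrabian, and Reddad~\cite{DMR} replace the subspaces by sign matrices and keep the other three ingredients. Both papers note that the bound holds without logarithms for the expected error. Our construction combines sign matrices with a bipartite Gaussian Bayesian network, a structure used for lower bounds by Bhattacharyya, Choo, Gajjala, Gayen, and Wang~\cite{BCGGW}. We place the components far apart as in Suresh, Orlitsky, Acharya, and Jafarpour~\cite{SOAJ}, to whom the axis-aligned lower bound is due. The analysis uses Assouad's method~\cite{Assouad} and the fourth moment method~\cite{Berger}. It needs neither a code nor the two-sided estimate.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$, and $\log$ is the natural logarithm. All implied constants are absolute. Like \cite{ABHLMP}, we leave questions of measurability aside.

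\subsection{VC dimension and linear inequalities}

A family $\cH$ of sets \emph{shatters} a finite set $X$ if every subset of $X$ has the form $X\cap H$ with $H\in\cH$. Its \emph{VC dimension} $\vc(\cH)$ is the largest size of a shattered set. Put $\hn{f-g}=\sup_{H\in\cH}|f(H)-g(H)|$. This satisfies the triangle inequality and is at most $\TV(f,g)$.

\begin{theorem}[VC inequality, see {\cite[Theorem 4.9]{AB}}]\label{thm:vc}
There is an absolute constant $C$ with the following property. Let $\vc(\cH)\le V$ with $V\ge1$, let $\eta,\delta\in(0,1)$, and let $g_n$ be the empirical distribution of $n\ge C(V+\log(1/\delta))/\eta^2$ i.i.d.\ samples from $g$. Then $\hn{g_n-g}\le\eta$ with probability at least $1-\delta$.
\end{theorem}

We also use the classical count of the regions cut out by hyperplanes.

\begin{lemma}\label{lem:cells}
Let $h_1,\dots,h_T$ be affine functions on $\R^p$, where $T\ge p\ge1$. As $\theta$ ranges over $\R^p$, the inequalities $h_1(\theta)\ge0,\dots,h_T(\theta)\ge0$ have at most $(eT/p)^p$ patterns of truth values.
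\end{lemma}

\begin{proof}
Let $c(T,p)$ be the maximum number of patterns, for any $T,p\ge0$. The points with a given pattern for $h_1,\dots,h_{T-1}$ form a convex set. The last inequality can split this set only if $\{h_T=0\}$ is a hyperplane that meets it. Hence $c(T,p)\le c(T-1,p)+c(T-1,p-1)$. Since $c(0,p)=c(T,0)=1$, we get $c(T,p)\le\sum_{i=0}^p\binom Ti$, which is at most $(eT/p)^p$ for $T\ge p\ge1$.
\end{proof}

\subsection{KL divergence and total variation distance}

The divergence $\KL(f\,\|\,g)=\int f\log(f/g)$ is jointly convex and is additive over products~\cite{CT}. Pinsker's inequality \cite[Lemma 2.5]{Tsybakov} therefore gives, for the laws of $n$ i.i.d.\ samples,
\begin{equation}\label{eq:pinsker}
\TV(f^{\otimes n},g^{\otimes n})\le\sqrt{n\KL(f\,\|\,g)/2}.
\end{equation}
If $f$ and $g$ are Gaussians with identity covariance whose means are at distance $2y$, then a one-dimensional calculation gives
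\begin{equation}\label{eq:shift}
\KL(f\,\|\,g)=2y^2
\qquad\text{and}\qquad
\TV(f,g)=\frac1{\sqrt{2\pi}}\int_{-y}^{y}e^{-z^2/2}\,dz\ \ge\ \frac23\min\{y,1\}.
\end{equation}
The inequality holds because the middle expression is increasing and concave in $y\ge0$, vanishes at $0$, and exceeds $0.68$ at $1$.

\section{Upper bounds: learning Gaussian mixtures via rounding}\label{sec:upper}

\subsection{Definition of the rounded family}

We treat both classes together. For $\cF=\cG_{d,k}$, let $Q$ be the space of polynomials of degree at most two on $\R^d$. For $\cF=\cA_{d,k}$, let $Q$ be the span of $1,x_1,\dots,x_d,x_1^2,\dots,x_d^2$. The dimension $D$ of $Q$ is $\binom{d+2}2$ in the first case and $2d+1$ in the second.

A mixture in $\cF$ with nonsingular covariances has density $e^{q_1}+\dots+e^{q_k}$ with all $q_i\in Q$. Indeed, we can make all $k$ weights positive by splitting a component if necessary, and then absorb the weights into the constant terms.

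\begin{definition}[rounded Yatracos family]
Fix an integer $L\ge1$. For $q=(q_1,\dots,q_{2k})\in Q^{2k}$, let
\[
M(x)=\max_{j\in[2k]}e^{q_j(x)},\qquad
a_i(x)=\left\lfloor \frac{L\,e^{q_i(x)}}{M(x)}\right\rfloor,\qquad
H_q=\Big\{x:\ \sum_{i\le k}a_i(x)>\sum_{i>k}a_i(x)\Big\}.
\]
The \emph{rounded Yatracos family} is $\cH=\{H_q:q\in Q^{2k}\}$.
\end{definition}

\subsection{Two properties of the rounded family}

First, the family has small VC dimension.

\begin{lemma}\label{lem:small}
$\vc(\cH)\le 4kD\log_2(22k^2L)$.
\end{lemma}

\begin{proof}
The integer $a_i(x)$ is the number of $\ell\in[L]$ for which
\[
q_i(x)-q_j(x)\ \ge\ \log(\ell/L)
\]
holds for all $j\in[2k]$. For fixed $x$, the left side is a linear function of $q$, which ranges over a space of dimension $p=2kD$. So whether $x\in H_q$ is decided by $K=4k^2L$ linear inequalities in $q$, one for each triple $(i,j,\ell)$.

Suppose $\cH$ shatters $m\ge p$ points. By Lemma~\ref{lem:cells}, $2^m\le(eKm/p)^p$. With $y=m/p$, this gives $2^y\le eKy\le 2eK\,2^{y/2}$. Hence $m\le2p\log_2(2eK)$, and $2eK\le22k^2L$.
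\end{proof}

Second, the family nearly attains the distance between any two mixtures.

\begin{lemma}\label{lem:rich}
For all $f,f'\in\cF$, we have $\TV(f,f')\le\hn{f-f'}+2k/L$.
\end{lemma}

\begin{proof}
Suppose first that all covariances are nonsingular. Write $f=\sum_{i\le k}e^{q_i}$ and $f'=\sum_{i>k}e^{q_i}$, and put
\[
h=\frac ML\Big(\sum_{i\le k}a_i-\sum_{i>k}a_i\Big),
\qquad\text{so that}\qquad H_q=\{h>0\}.
\]
Each rounding error $e^{q_i}-Ma_i/L$ lies in $[0,M/L)$, and $M\le f+f'$. Thus $|f-f'-h|\le k(f+f')/L$. Let $S=\{f>f'\}$. On the symmetric difference $S\triangle H_q$, exactly one of $f-f'$ and $h$ is positive, so there $|f-f'|\le|f-f'-h|$. Since $\TV(f,f')=f(S)-f'(S)$, we obtain
\[
\TV(f,f')-\big(f(H_q)-f'(H_q)\big)=\int_{S\triangle H_q}|f-f'|\ \le\ \frac kL\int(f+f')=\frac{2k}L .
\]

In general, let $f_\sigma$ and $f'_\sigma$ be the convolutions of $f$ and $f'$ with $\cN(0,\sigma^2I)$. They belong to $\cF$ and have nonsingular covariances. The space $Q$, and hence the family $\cH$, is invariant under translations of $\R^d$. Since $f_\sigma-f'_\sigma$ is an average of translates of $f-f'$, we have $\hn{f_\sigma-f'_\sigma}\le\hn{f-f'}$. By the first case, every continuous $\psi:\R^d\to[0,1]$ satisfies
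\[
\int\psi\,d(f-f')=\lim_{\sigma\to0}\int\psi\,d(f_\sigma-f'_\sigma)\ \le\ \hn{f-f'}+2k/L .
\]
The supremum of the left side over $\psi$ is $\TV(f,f')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\eta=\eps/4$ and $L=\lceil2k/\eta\rceil$. The learner forms the empirical distribution $g_n$ of its $n$ samples from $g$, and outputs any $\fhat\in\cF$ with
\[
\hn{\fhat-g_n}\le\inf_{f\in\cF}\hn{f-g_n}+\eta .
\]
By Lemma~\ref{lem:small} and Theorem~\ref{thm:vc}, some $n=O((kD\log(2k/\eps)+\log(1/\delta))/\eps^2)$ ensures that $\hn{g_n-g}\le\eta$ with probability at least $1-\delta$. On this event, for every $f\in\cF$,
\begin{align*}
\TV(\fhat,f)
&\le\hn{\fhat-g_n}+\hn{g_n-f}+\eta &&\text{(Lemma~\ref{lem:rich})}\\
&\le2\hn{g_n-f}+2\eta &&\text{(choice of $\fhat$)}\\
&\le2\TV(g,f)+4\eta &&\text{(since $\hn{g_n-g}\le\eta$).}
\end{align*}
Therefore $\TV(\fhat,g)\le3\TV(f,g)+\eps$, and we take the infimum over $f$. \qed

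\section{The lower bound for Gaussian mixtures}\label{sec:lower}

We construct mixtures indexed by $\Omega(kd^2)$ signs. An accurate estimate of the mixture reveals most of the signs, whereas a small sample says little about any one of them. Write $\rho(A,B)$ for the number of entries in which two arrays $A$ and $B$ differ.

\subsection{The construction for a single Gaussian}

Fix positive integers $r,s$ with $r+s=d+1$. Let $t\in(0,1]$ and $\lambda=t/(2\sqrt{rs})$. Let $Z\sim\cN(0,I_{s-1})$ and $W\sim\cN(0,I_r)$ be independent, and put $U=(1,Z)\in\R^s$. For $A\in\{-1,1\}^{r\times s}$, let $\varphi_A$ be the density of
\[
(Z,\ \lambda AU+W)\in\R^d .
\]
This vector is an invertible affine image of $(Z,W)$, so it is a nonsingular Gaussian. When $s=1$ there is no $Z$, and $\varphi_A=\cN(\lambda A,I_d)$ is axis-aligned.

\begin{lemma}\label{lem:single}
For all $A,B\in\{-1,1\}^{r\times s}$,
\[
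\KL(\varphi_A\,\|\,\varphi_B)=\frac{t^2\rho(A,B)}{2rs}
\qquad\text{and}\qquad
\TV(\varphi_A,\varphi_B)\ge\frac{t\,\rho(A,B)}{24rs}.
\]
\end{lemma}

\begin{proof}
Let $X=\lambda(A-B)U/2$ and $Y=\|X\|_2$. Since $\E\,UU^{\mathsf T}=I_s$,
\[
\E Y^2=\lambda^2\rho(A,B)=\frac{t^2\rho(A,B)}{4rs}\le\frac{t^2}4 .
\]
The block $Z$ has the same law under $\varphi_A$ and $\varphi_B$. Given $Z$, the two laws of the remaining block are Gaussians with identity covariance and means at distance $2Y$. Averaging \eqref{eq:shift} over $Z$ gives
\[
\KL(\varphi_A\,\|\,\varphi_B)=2\,\E Y^2
\qquad\text{and}\qquad
\TV(\varphi_A,\varphi_B)\ge\tfrac23\,\E\min\{Y,1\}.
\]
This proves the first claim.

Each coordinate $X_i$ is normal, say with mean $\mu$ and variance $v\ge0$, so $\E X_i^4=\mu^4+6\mu^2v+3v^2\le3(\E X_i^2)^2$. By Cauchy--Schwarz,
\[
\E Y^4=\sum_{i,j}\E X_i^2X_j^2\le3(\E Y^2)^2\le\tfrac34t^2\,\E Y^2 .
\]
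For all $y\ge0$ we have $\min\{y,1\}\ge y^2/t-y^4/t^3$, since the right side is at most $y$ when $y\le t$ and is negative otherwise. Hence $\E\min\{Y,1\}\ge\E Y^2/(4t)=t\rho(A,B)/(16rs)$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $t=768\eps$ and $N=krs$. View $A\in\{-1,1\}^N$ as a list of $r\times s$ matrices $A_1,\dots,A_k$. For a vector $z\in\R^d$, define
\[
f_A(x)=\frac1k\sum_{j=1}^k\varphi_{A_j}(x-jz).
\]
For integrable $h_1,\dots,h_k$, the norm $\|\sum_jh_j(\cdot-jz)\|_1$ tends to $\sum_j\|h_j\|_1$ as $\|z\|_2\to\infty$. This is clear for compactly supported functions, and follows in general by approximation in $L^1$. Thus $\TV(f_A,f_B)$ tends to $\frac1k\sum_j\TV(\varphi_{A_j},\varphi_{B_j})$. There are finitely many pairs $A,B$, so by Lemma~\ref{lem:single} we can fix $z$ such that
\begin{equation}\label{eq:far}
\TV(f_A,f_B)\ \ge\ \frac{t\,\rho(A,B)}{48N}=\frac{16\eps\,\rho(A,B)}{N}\qquad\text{for all }A,B .
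\end{equation}
If $\rho(A,B)=1$, then convexity and Lemma~\ref{lem:single} give $\KL(f_A\,\|\,f_B)\le t^2/(2N)$. In that case, by \eqref{eq:pinsker},
\begin{equation}\label{eq:near}
\TV(f_A^{\otimes n},f_B^{\otimes n})\ \le\ \tau:=\frac t2\sqrt{n/N}.
\end{equation}

Consider a learner that uses $n$ samples and has error at most $\eps$ with probability at least $2/3$. Choose $A$ uniformly at random and run the learner on $f_A$. Let $f_{\Ahat}$ be a member of our family closest to its output. When the learner succeeds, $\TV(f_{\Ahat},f_A)\le2\eps$, and \eqref{eq:far} gives $\rho(\Ahat,A)\le N/8$. Therefore
\[
\frac{\E\,\rho(\Ahat,A)}N\ \le\ \frac23\cdot\frac18+\frac13=\frac5{12}.
\]

On the other hand, fix one of the $N$ signs and condition on all the others. The sample has one of two equally likely laws, which are within distance $\tau$ by \eqref{eq:near}. Any guess for that sign, randomized or not, is then wrong with probability at least $(1-\tau)/2$. Averaging over the signs gives $(1-\tau)/2\le5/12$. So $\tau\ge1/6$, that is,
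\[
n\ \ge\ \frac N{9t^2}=\frac{krs}{(2304\,\eps)^2}.
\]
For $\cG_{d,k}$, take $r=\lceil(d+1)/2\rceil$ and $s=\lfloor(d+1)/2\rfloor$, so that $rs\ge d^2/4$. For $\cA_{d,k}$, take $r=d$ and $s=1$. \qed

\section{Discussion and open problems}\label{sec:open}

\subsubsection*{Other exponential families}
Except for singular covariances, Section~\ref{sec:upper} used only that the logarithms of the weighted components lie in a vector space of dimension $D$. The same proof therefore applies to $k$-mixtures of any exponential family with $D-1$ sufficient statistics, with densities taken relative to its base measure. It gives a proper $3$-agnostic learner using $O((kD\log(2k/\eps)+\log(1/\delta))/\eps^2)$ samples.

\subsubsection*{The remaining logarithm}
For constant $\delta$, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of $\log(2k/\eps)$, which comes entirely from Lemma~\ref{lem:small}. It is conjectured in \cite{ABHLMP} that the minimax rate has no logarithmic factor. Our argument does not settle this.

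\subsubsection*{Is rounding necessary?}
Ashtiani and Mehrabian \cite[Section 3]{AM} ask whether the exact Yatracos family of $\cG_{d,k}$ has VC dimension $\widetilde O(kd^2)$. We do not answer this question; Lemma~\ref{lem:rich} shows that learning does not depend on it.

\begin{thebibliography}{99}

\bibitem{AB} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{ABHLMP} H.~Ashtiani, S.~Ben-David, N.~J.~A. Harvey, C.~Liaw, A.~Mehrabian, and Y.~Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM} 67(6), Article 32, 2020. arXiv:1710.05209.

\bibitem{ABM} H.~Ashtiani, S.~Ben-David, and A.~Mehrabian. Sample-efficient learning of mixtures. In \emph{AAAI}, 2679--2686, 2018.

\bibitem{AM} H.~Ashtiani and A.~Mehrabian. Some techniques in density estimation. arXiv:1801.04003, 2018.

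\bibitem{Assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 296, 1021--1024, 1983.

\bibitem{Berger} B.~Berger. The fourth moment method. \emph{SIAM J. Comput.} 26(4), 1188--1207, 1997.

\bibitem{BCGGW} A.~Bhattacharyya, D.~Choo, R.~Gajjala, S.~Gayen, and Y.~Wang. Learning sparse fixed-structure Gaussian Bayesian networks. arXiv:2107.10450, 2021.

\bibitem{CDSS} S.-O. Chan, I.~Diakonikolas, R.~A. Servedio, and X.~Sun. Efficient density estimation via piecewise polynomial approximation. In \emph{STOC}, 604--613, 2014.

\bibitem{CL} S.~Compton and J.~Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.

\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.

\bibitem{DL} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

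\bibitem{DMR} L.~Devroye, A.~Mehrabian, and T.~Reddad. The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Statist.} 14(1), 2338--2361, 2020.

\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Learning multivariate log-concave distributions. In \emph{COLT}, 711--727, 2017.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 131--148, 1995.

\bibitem{Lecestre} A.~Lecestre. Robust estimation in finite mixture models. \emph{ESAIM Probab. Stat.} 27, 402--460, 2023.

\bibitem{SOAJ} A.~T. Suresh, A.~Orlitsky, J.~Acharya, and A.~Jafarpour. Near-optimal-sample estimators for spherical Gaussian mixtures. In \emph{Advances in Neural Information Processing Systems 27}, 1395--1403, 2014.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

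\bibitem{Yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13(2), 768--774, 1985.

\end{thebibliography}
\end{document}
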